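\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\allowdisplaybreaks

\title{Maximum Likelihood in the Partially Specified Space Time Autoregressive Model with Stable, Unit and Explosive Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Data recorded over space and time are often persistent. House prices, regional incomes and case counts drift or grow for long stretches, and one seldom knows beforehand whether a shock will fade, persist or be amplified as it spreads. It is useful to have standard errors whose validity does not depend on the answer.

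Wang and Andrews (2019) added a neural network in the covariates to the space-time autoregression, obtaining the PSTAR-ANN$(p)$ model. For $n$ sites of a queen lattice observed over $T$ periods, their main theorem states that the maximum likelihood estimator satisfies
\[
\sqrt{nT}(\hat\theta-\theta^\circ)\xrightarrow{d}N(0,\Omega_0),\qquad n,T\to\infty .
\]
The process must be causal. If the autoregressive coefficients are nonnegative, this means $\phi_0+\dots+\phi_p<1$.

For a single series, normality of the $t$-ratio can fail at a unit root (Chan and Wei, 1988) and, with non-normal errors, at an explosive root (Anderson, 1959). Uniform inference therefore uses nonstandard critical values or instruments (Mikusheva, 2007; Magdalinos and Petrova, 2022; Holberg and Ditlevsen, 2023). The closest spatial results concern the Gaussian quasi-likelihood in linear first-order panels. Yu, de Jong and Lee (2008, 2012) treat stability and spatial cointegration, Yu and Lee (2010) let every root equal one, and Lee and Yu (2011) remove a unit or explosive component by spatial differencing. The arguments for cointegration and explosion require the system to be uniformly stable once the eigenvalue $1$ of the weight matrix is set aside. This fails on a growing lattice, where eigenvalues accumulate at $1$. Bai and Chen (2026) keep $T$ fixed. These panel models contain terms, such as individual effects, that are absent here, so they are not special cases of what follows.

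This paper removes causality from the theorem of Wang and Andrews. With $\hI$ the observed information, we prove that the global maximum likelihood estimator satisfies
\[
\hI^{1/2}(\hat\theta-\theta^\circ)\xrightarrow{d}N(0,I)
\]
under a condition that allows stable, unit, explosive and repeated roots at the same time (Theorem \ref{t:clt}). The true parameter may vary with $n$, so the result is uniform. It contains the causal theorem. For weakly dependent covariates and initial values it has two further consequences (Theorems \ref{t:suff} and \ref{t:sharp}).
\begin{itemize}
\item On the queen lattice, for every $p$, normality holds uniformly over nonnegative coefficients \emph{if and only if} $T=o(n\ln n)$. When the sum of the coefficients stays away from $1$, on either side, $T$ is unrestricted.
\item On any graph of bounded degree, $T^{2p-1}=o(n)$ gives normality with \emph{no condition on the roots} if the errors are normal or the graph is vertex-transitive. For other errors and graphs it covers all roots on or inside the unit circle. This rate cannot be improved over the class of such graphs.
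\end{itemize}

Several ideas in the proofs are borrowed. Localizing an estimator by Hellinger affinities goes back to Le Cam (1973). Anderson (1959) used the fact that an explosive regressor depends on early errors and is large at late times. Sweeting (1980) derived mixed normality from insensitivity of the information to local perturbations, and Nourdin and Nualart (2010) obtained mixed normal limits by Stein's integration by parts. The main new step is Lemma \ref{l:mode}, which holds uniformly over all configurations of roots.

\section{PSTAR-ANN$(p)$ model}

Fix $p\ge1$. The observations $Y_t=(y_{s,t})_{s\le n}$ satisfy
\begin{equation}\label{model}
Y_t=\sum_{j=0}^p\phi_jWY_{t-j}+g(X_t;\eta)+\eps_t,\qquad t=1,\dots,T.
\end{equation}
Here $W$ is a known weight matrix and $g$ acts on each row $x_{s,t}'$ of $X_t$ by
\[
g(x;\eta)=x'\beta+\sum_{j=1}^h\lambda_jF(x'\gamma_j),\qquad F(y)=(1+e^{-y})^{-1},\qquad \eta=(\beta,\lambda,\gamma).
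\]
The parameter is $\theta=(\phi,\eta)\in\R^d$, with true value $\theta^\circ$. If one covariate is the constant $1$, its coefficient in $\beta$ is the intercept. We write $\alpha$ for $\eta$ with the intercept, if any, removed.

Put $N=nT$ and index observations by $i=(s,t)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $n$. A vector $u\in\R^{p+1}$ is identified with the polynomial $u(z)=\sum_ju_jz^j$. For directions $a,b\in\R^d$, the letters $u,v$ denote their $\phi$-parts, and $a_\alpha$ is the $\alpha$-part of $a$.

\section{The Model and the Likelihood Function}

\subsection{The Model}

Stack the periods and let $L$ be the $T\times T$ backshift matrix. Define
\[
A=I_N-\phi^\circ(L)\otimes W,\qquad G_u=(u(L)\otimes W)A^{-1}.
\]
Then (\ref{model}) reads $AY=m+\eps$, where $m$ collects $g(X_t;\eta^\circ)$ and the terms in the initial values $Y_0,\dots,Y_{1-p}$.

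We take $W$ to be a row-standardized adjacency matrix, with diagonal degree matrix $D$. The symmetric matrix $D^{1/2}WD^{-1/2}$ has eigenvalues $1=\tau_1\ge\dots\ge\tau_n\ge-1$ and orthonormal eigenvectors $\chi_k$, with $\chi_1=D^{1/2}\one/\sqrt{\tr D}$. The $k$th \emph{mode} of $y\in\R^N$ is $y^{(k)}=(\chi_k'D^{1/2}y_t)_{t\le T}$. Define the \emph{roots} $\rho_j(\tau)$ and the function $\pi$ by
\[
1-\tau\phi^\circ(z)=(1-\tau\phi_0^\circ)\prod_{j=1}^p(1-\rho_j(\tau)z),\qquad
\pi(z)=\frac{\tau u(z)}{1-\tau\phi^\circ(z)}=\sum_{j\ge0}\pi_jz^j .
\]
With $G_u(\tau)=\pi(L)$ we have $(G_uy)^{(k)}=G_u(\tau_k)y^{(k)}$. Let $\bar\rho=\max_{j,k}|\rho_j(\tau_k)|$. Causality is the condition $\bar\rho<1$.

\subsection{Likelihood Function}

Let $\eps(\theta)$ be the residual vector of (\ref{model}) and $f$ the error density. The estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of
\[
\cL(\theta)=T\ln\det(I_n-\phi_0W)+\sum_i\ln f(\eps_i(\theta)).
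\]

\begin{ass}\label{a:par}
$\Theta$ is compact and $\sup_\Theta|\phi_0|<1$. The value $\theta^\circ$ may depend on $n$ and stays a fixed distance from the complement of $\Theta$. We let $n\to\infty$, with $T=T_n>p$.
\end{ass}

\begin{ass}\label{a:W}
$W$ comes from a simple undirected graph whose degrees lie between $1$ and $C$.
\end{ass}

\begin{ass}\label{a:X}
The $\sigma$-field $\cX$ of the covariates and initial values is independent of $\eps$. The variables $|x_i|^2$ are uniformly integrable over $i$ and $n$. For $t\le0$, $\E|Y_t|^2\le Cn$ and $\max_s|y_{s,t}|=o_p(\sqrt N)$.
\end{ass}

\begin{ass}\label{a:f}
The errors are i.i.d.\ with mean $0$, variance $1$ and a known positive $C^2$ density $f$. For some $c_1>0$, the score $\psi=-f'/f$ satisfies $\psi(y)^2+|\psi'(y)|\le C(1+|y|^{c_1})$, and $\E|\eps_i|^{2+c_1}<\infty$.
\end{ass}

The last part of Assumption \ref{a:X} is automatic if $T\to\infty$. Assumption \ref{a:f} follows from the density conditions of Wang and Andrews and covers their scaled $t$ errors. Assumptions \ref{a:par} and \ref{a:W} give $\|A\|\le C$ and $\|W\|_F^2\ge cn$, and hence
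\begin{equation}\label{basic}
|y|^2\asymp\sum_k|y^{(k)}|^2,\qquad \|G_u\|_F^2\asymp\sum_k\|G_u(\tau_k)\|_F^2,\qquad \|G_u\|_F\ge c\sqrt N|u| .
\end{equation}

Integration by parts gives $\E w'(\eps_i)=\E w(\eps_i)\psi(\eps_i)$ for $w(y)=1,y,\psi,y\psi,y^2\psi$. Put $I_f=\E\psi(\eps_i)^2$. Expanding the square shows that, for an $\cX$-measurable vector $w$ and a nonrandom matrix $B$,
\begin{equation}\label{var}
\E\{(w+B\eps)'\psi(\eps)-\tr B\}^2\le C(\E|w|^2+\|B\|_F^2)=C\,\E|w+B\eps|^2 .
\end{equation}
Also,
\begin{equation}\label{lln}
|B\eps|^2=\|B\|_F^2+o_p(1)\qquad\text{if }\|B\|_F\le C\text{ and }\|B\|\to0 .
\end{equation}
Indeed, the off-diagonal terms have variance at most $2\|B'B\|_F^2$, and the weak law for weighted sums handles the diagonal. By polarization, such statements are uniform over linear families of fixed dimension.

\section{Model Identification}

Let $\Delta(\eta)=(g(x_i;\eta)-g(x_i;\eta^\circ))_i$.

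\begin{ass}\label{a:id}
With probability tending to one, $|A\Delta(\eta)|^2\ge cN|\alpha-\alpha^\circ|^2$ for all $\theta\in\Theta$.
\end{ass}

If $\bar\rho\le1-c$, then $\|A^{-1}\|\le C$ and $A$ can be deleted. What remains follows from ergodic covariates, an identified network and nonsingular information, as in Wang and Andrews. The intercept is left out on the right because $A$ nearly annihilates constants at a unit root.

Put $e(\theta)=\eps-\eps(\theta)$, and let $Z$ be the $N\times d$ Jacobian of $e$ at $\theta^\circ$. Note that $Za-G_u\eps$ is $\cX$-measurable.

\begin{lem}\label{l:id}
Under Assumptions \ref{a:par}--\ref{a:id}, with probability tending to one and uniformly in $\theta\in\Theta$ and $a\in\R^d$,
\[
|Z(\theta-\theta^\circ)|\le O_p(1)|e(\theta)|,\qquad \sqrt N(|u|+|a_\alpha|)\le O_p(1)|Za| .
\]
\end{lem}

\begin{proof}
Let $a=\theta-\theta^\circ$, with intercept coordinate $a_0$ (zero if there is none), and let $U=u(L)\otimes W$. Since $A$ and $U$ commute, $Ae(\theta)=U\eps+r$ with $r=r_u+A\Delta(\eta)$. Here $r_u$ is $\cX$-measurable, linear in $u$, and of length $O_p(\sqrt N)|u|$. Write $\Delta(\eta)=a_0\one+B(\eta)a_\alpha$, where row $i$ of $B(\eta)$ averages $\nabla_\alpha g(x_i;\cdot)$ over the segment from $\eta^\circ$ to $\eta$. By Assumption \ref{a:id},
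\begin{equation}\label{id1}
\sqrt N|a_\alpha|+|a_0||A\one|\le O_p(1)|A\Delta(\eta)|\le O_p(1)(|r|+\sqrt N|u|).
\end{equation}

The $j$th derivatives of $g$ in $\eta$ are bounded by $C(1+|x|)^j$ for $j=1,2,3$. Uniform integrability therefore makes $N^{-1/2}B(\cdot)$ stochastically equicontinuous in Frobenius norm. Conditioning on $\cX$ shows that $B(\eta)'A'U\eps=O_p(\sqrt N)|u|$ for each $\eta$, so this vector is $o_p(N)|u|$ uniformly. Likewise $r_u'U\eps=O_p(\sqrt N)|u|^2$ and $(A\one)'U\eps=O_p(1)|A\one||u|$. With (\ref{id1}), we get $|r'U\eps|\le o_p(1)(|r|^2+N|u|^2)$.

By (\ref{lln}), $|U\eps|^2\ge cN|u|^2$ with probability tending to one. Hence $|Ae(\theta)|^2\ge c(|r|^2+N|u|^2)$, and (\ref{id1}) yields $\sqrt N(|u|+|a_\alpha|)\le O_p(1)|e(\theta)|$. The first claim follows because $|Za-e(\theta)|\le O_p(\sqrt N)|a_\alpha|$. The second follows by letting $\theta\to\theta^\circ$ along a ray.
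\end{proof}

For i.i.d.\ covariates, Assumption \ref{a:id} holds for every $\phi^\circ$ provided that
\begin{equation}\label{varid}
\operatorname{Var}\{g(x_i;\eta)-g(x_i;\eta^\circ)\}\ge c|\alpha-\alpha^\circ|^2\quad\text{on }\Theta .
\end{equation}
To see this, center the rows of $B(\eta)$ and absorb their mean in $a_0$. The arguments above give $|AB(\eta)a_\alpha|^2\ge(c\|A\|_F^2-o_p(N))|a_\alpha|^2$, where $\|A\|_F^2\ge N$. The inner product of this vector with $a_0A\one$ is $o_p(\sqrt N)|a_\alpha||a_0A\one|$. Condition (\ref{varid}) holds near $\eta^\circ$ whenever $\nabla_\alpha g(x_i;\eta^\circ)$ has nonsingular covariance. An example is one nonconstant neuron, a constant covariate and a normal covariate.

\section{Asymptotic Results}

The next assumption is needed only outside the causal region.

\begin{ass}\label{a:weak}
There are numbers $\bar g,\bar y$, possibly depending on $n$, and $c_2\in(0,c_1]$ with the following property. The vector $\nu^\circ$ with entries $g(x_i;\eta^\circ)-\bar g$ and $y_{s,t}-\bar y$ $(t\le0)$ satisfies $\E|w'\nu^\circ|^{2+c_2}\le C|w|^{2+c_2}$ for all nonrandom $w$.
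\end{ass}

By Rosenthal's inequality, this covers independent or finitely dependent variables with constant means and bounded $(2+c_2)$th moments. The vector $\eps$ satisfies the same inequality. Define two nonrandom indices:
\[
\kappa_n=\sup_{\|G_u\|_F=1}\ \max_k\ \sup_{1-T^{-1/2}\le|z|\le1}\frac{|u(z)|}{\prod_j(|1-\rho_j(\tau_k)z|+T^{-1})},
\qquad
\ell_n=\sup_{\|G_u\|_F=1}\ \max_i|\text{row $i$ of }G_u| .
\]
The first measures the influence that one mode can have through roots near the unit circle. It allows an explosive mode to dominate the sample. The second measures the influence of one observation. Assumptions \ref{a:par}--\ref{a:id} are in force from now on, and we consider two cases.

\medskip
\noindent\textbf{Case I.} $\bar\rho\le1-c$, or $T$ is bounded.

\noindent\textbf{Case II.} Assumption \ref{a:weak} holds, $\kappa_n\to0$, and either $\ell_n\to0$ or $f$ is normal.
\medskip

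The theorems can be checked along subsequences. We pass to subsequences freely, and in Case II we may suppose that $T\to\infty$.

\subsection{Consistency Results}

We first split a single mode into a part of small spectral norm and a part of bounded rank.

\begin{lem}\label{l:mode}
Let $T\to\infty$, $\kappa_n\to0$ and $\tau=\tau_k$ with $k=k_n$. Along a subsequence, $G_u(\tau)=E_u+H_u$ with both terms linear in $u$, and there are subspaces $\cE$ and $\cS\ni\one$ of $\R^T$, of total dimension $p+1$, for which the following hold uniformly in $\|G_u\|_F,\|G_v\|_F\le1$.
\begin{enumerate}
\item[(a)] $\|E_u\|\le C\kappa_n$, $\|H_u\|_F\le C$, and the columns of $H_u$ lie in $\cE$. Also $G_u(\tau)\one=\bar x_u+s_u$ with $\bar x_u\in\cE$ and $s_u\in\cS$.
\item[(b)] For each $\delta>0$, vectors in $\cE$ have a fraction $o(1)$ of their length on $t\le(1-\delta)T$, and the columns of $H_u$ beyond $\delta T$ have Frobenius norm $o(1)$. The spaces $\cE$ and $\cS$ are asymptotically orthogonal.
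\item[(c)] If $y=\mu s_v+\mu'\one$ for real $\mu,\mu'$, then $|H_uy|\le o(1)(|y|+|\mu\bar x_u|)$.
\item[(d)] Let $\nu$ be $\cX$-measurable with $\E(w'\nu)^2\le C|w|^2$ for all $w$, and let $\xi=(\eps+\nu)^{(k)}$. For any nonrandom $\mu=\mu_n$, we have $\|H_u\|_F\le O_p(1)|H_u\xi+\mu\bar x_u|$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the subsequence so that each root either is \emph{explosive}, meaning $|\rho_j|^T\to\infty$, or satisfies $|\rho_j|^T\le e^K$ for a fixed $K\ge0$. Both groups are closed under conjugation, so we may work with complexified spaces.

(a), (b). Let $r=e^{-(K+1)/T}$. The poles of $\pi$ inside the circle $|z|=r$ come from the explosive roots. On this circle $|1-\rho_jz|\ge c/T$, so $|\pi(z)|\le C\kappa_n$. Put
\[
\tilde\pi_j=\frac1{2\pi \mathrm i}\oint_{|z|=r}\pi(z)z^{-j-1}dz\quad(j\in\mathbb Z),\qquad E_u=(\tilde\pi_{t-t'})_{t,t'\le T}.
\]
The numbers $r^j\tilde\pi_j$ are the Fourier coefficients of a function bounded by $C\kappa_n$. Hence $\|E_u\|\le Cr^{-T}\kappa_n\le C\kappa_n$.

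Let $\cE$ be the space of two-sided solutions of the linear recurrence whose characteristic roots are the explosive $\rho_j$, with norm $(\sum_{t\le T}|x_t|^2)^{1/2}$. The backshift acts on $\cE$ as a contraction $M$ with eigenvalues $z_j=1/\rho_j$. By the residue theorem, column $t'$ of $H_u=G_u(\tau)-E_u$ is the restriction to $1,\dots,T$ of $M^{t'-1}x_u$, where
\[
(x_u)_t=-\sum\operatorname{Res}\,\pi(z)z^{-t},
\]
the sum running over the distinct $z_j$. Thus $H_u$ has rank at most $p$ and bounded spectral norm, so $\|H_u\|_F\le C$.

The Cayley--Hamilton theorem for the contraction $M^l$ gives
\begin{equation}\label{CH}
\|M^{pl}\|\le2^p\max_j|z_j|^l .
\end{equation}
The same bound holds on each invariant subspace, with its own eigenvalues. Therefore $\|M^{\lfloor\delta T\rfloor}\|\to0$. Restriction to $1,\dots,T$ changes norms in $\cE$ by a factor $1+o(1)$, and the first claim of (b) follows. With $\Gamma(x)=\sum_{l\ge0}|M^lx|^2$ we have $\sum_{l\ge j}|M^lx|^2\le\|M^j\|^2\Gamma(x)$. This proves $\|H_u\|_F^2=(1+o(1))\Gamma(x_u)$ and the second claim of (b).

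Moving the contour in the same way gives $G_u(\tau)\one=\bar x_u+s_u$, where
\[
\bar x_u=(I-M)^{-1}x_u,\qquad (s_u)_t=\frac1{2\pi \mathrm i}\oint_{|z|=r}\frac{\pi(z)z^{-t}}{1-z}dz .
\]
Let $\cS$ consist of the solutions on $t\ge1$ of the recurrence whose characteristic roots are $1$ and the non-explosive $\rho_j$, zero roots included. Applying this recurrence to $s_u$ leaves an integrand that has no poles outside the circle and is $O(|z|^{-2})$. Hence $s_u\in\cS$.

Each $y\in\cS$ also solves the recurrence with step $l$ whose roots are the $l$th powers of these roots. Its coefficients are bounded for $l\le T$. So $|y_t|\le C\sum_{j=1}^{p+1}|y_{t-jl}|$ when $t\ge T/2$ and $l\le T/(4p+4)$. Squaring and averaging over $l$ gives
\begin{equation}\label{flat}
|y_t|^2\le C|y|^2/T,\qquad T/2\le t\le T,
\end{equation}
where $|y|$ is the length on $1,\dots,T$. The last $\delta T$ periods thus carry at most a fraction $C\delta$ of $|y|^2$, which proves asymptotic orthogonality.

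(c). Now let $\tilde\pi$ be formed from $v$. Then $y_{t+1}-y_t=\mu\tilde\pi_t$, and $(\tilde\pi_t)_{t\ge1}\in\cS$. The Hankel matrices $(r^{j+j'+l}\tilde\pi_{j+j'+l})_{j,j'\ge0}$, $l=1,2$, have rank at most $p+1$ and norm at most $C\kappa_n$. Bounding their absolute diagonal sums by their trace norms, as in Boyd and Doyle (1987), gives $\sum_{t=1}^T|\tilde\pi_t|\le C\kappa_n$. Write
\[
y=y_T\one-\mu\sum_{j=1}^{T-1}\tilde\pi_j\one_{\{t\le j\}} .
\]
The vector $H_u\one_{\{t\le j\}}=(I-M^j)\bar x_u$ has length at most $C|\bar x_u|$. Moreover $|H_u\one|=o(\sqrt T)$ by (b). With (\ref{flat}), this proves (c).

(d). Put $\xi(z)=\sum_t\xi_tz^{t-1}$ and $R=(I-M)^{-1}$. Then $H_u\xi+\mu\bar x_u=\Xi x_u$, where $\Xi=\xi(M)+\mu R$. Let $V$ be the matrix of the form $\Gamma(x)+\mu^2|Rx|^2$. Since $\E|\Xi x|^2\le Cx^*Vx$, we have $\|\Xi V^{-1/2}\|=O_p(1)$. It suffices to bound $|\det(\Xi V^{-1/2})|$ away from zero in probability, for then the inverse is $O_p(1)$.

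Order the $z_j$ so that $\omega_j=(1-|z_j|)^{-1}+\mu^2|1-z_j|^{-2}$ is nondecreasing. Take an orthonormal basis $(b_j)$ in which $M$ is upper triangular with diagonal $(z_j)$. Applying (\ref{CH}) on the span of $b_1,\dots,b_j$ gives $\Gamma(b_j)\le C\omega_j$. Following Davies and Simon (2006), note that $R$ is triangular and $R+R^*\ge0$. Hence $|R_{lj}|^2\le4|R_{ll}R_{jj}|$ and $\mu^2|Rb_j|^2\le C\omega_j$. Hadamard's inequality now gives $\det V\le C\prod_j\omega_j$.

On the other hand, $\det\Xi=\prod_j\{\xi(z_j)+\mu/(1-z_j)\}$. The variable $(1-|z_j|)^{1/2}\xi(z_j)$ is $O_p(1)$. Given $\cX$, its real or its imaginary part is a constant plus $w'\eps$ with $|w|\ge c$. The density of $w'\eps$ is bounded, since for smooth $k_0$
\[
|w|^2|\E k_0'(w'\eps)|=|\E k_0(w'\eps)w'\psi(\eps)|\le|w|\sqrt{I_f}\sup|k_0| .
\]
So the $j$th factor of $\det\Xi$, divided by $\sqrt{\omega_j}$, is bounded away from zero in probability. Use tightness when the second term of $\omega_j$ is much larger than the first, and the density bound otherwise.
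\end{proof}

Call a sequence of nonrandom inner product norms $\|\cdot\|_n$ on $\R^d$ \emph{regular} if, uniformly in $\|a\|_n=1$,
\begin{enumerate}
\item[(R1)] $\|G_u\|_F+\sqrt N|a_\alpha|+\sqrt n|a|+\E|Za|^2\le C$;
\item[(R2)] $1/|Za|=O_p(1)$;
\item[(R3)] $\max_i|(Za)_i|=o_p(1)$, or $f$ is normal.
\end{enumerate}

\begin{lem}\label{l:reg}
In Cases I and II there are regular norms such that
\begin{equation}\label{nil}
\sup_{\|a\|_n,\|b\|_n\le1}\E|G_uZb|^2\to0 .
\end{equation}
\end{lem}

\begin{proof}
In Case I take $\|a\|_n=\sqrt N|a|$. We have $A^{-1}=\sum_{j<T}L^j\otimes\Psi_j$, where $\|\Psi_j\|\le Ce^{-cj}$ and the absolute row sums of $\Psi_j$ are bounded for each fixed $j$. So $\|G_u\|\le C|u|$, which gives (R1) and (\ref{nil}). For each $l$, every entry of $Y$ is at most $C_l\max_i|m_i+\eps_i|+Ce^{-cl}|m+\eps|$ in absolute value, which gives (R3). Lemma \ref{l:id} bounds $u$ and $a_\alpha$ in terms of $|Za|$. It then bounds the intercept coordinate too, since that column of $Z$ has length $\sqrt N$ and the others have length $O_p(\sqrt N)$. This gives (R2).

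In Case II, $\bar g$ and $\bar y$ are bounded by Assumption \ref{a:X}. Put $\mu=\bar g-(1-\phi^\circ(1))\bar y$. Then $A(Y-\bar y\one)=\mu\one+\nu+\eps$, where $\nu$ is $\cX$-measurable and obeys the inequality of Assumption \ref{a:weak}. With $a_0$ the intercept coordinate,
\[
Za=w_a+r_a,\qquad w_a=G_u(\eps+\nu)+y_a\otimes\one,\qquad y_a=\mu G_u(1)\one+(a_0+\bar yu(1))\one .
\]
The remainder $r_a$ consists of $(\nabla_\alpha g(x_i;\eta^\circ)'a_\alpha)_i$ and, in the first $p$ periods, centered initial values with coefficients of order $|u|$. Take
\[
\|a\|_n^2=\|G_u\|_F^2+N|a_\alpha|^2+n|y_a|^2 .
\]
Property (R1) follows from (\ref{basic}), with $a_0$ read off from the first entry of $y_a$. If $\ell_n\to0$, then (R3) holds: $\sum_i\E|(G_u(\eps+\nu))_i|^{2+c_2}\le C\ell_n^{c_2}$, and the entries of $y_a$ and $r_a$ are uniformly $o_p(1)$.

\emph{Proof of (\ref{nil}).} The weights $q_k=\sup_{\|G_u\|_F=1}\|G_u(\tau_k)\|_F^2$ have bounded sum. Modes with $q_k\le\delta$ contribute at most $C\delta$ to (\ref{nil}), and at most $C/\delta$ modes remain. It is therefore enough to treat one sequence of modes, and by Lemma \ref{l:mode}(a) we may replace $G_u(\tau_k)$ by $H_u$. Consider the three parts of $Zb$.
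\begin{itemize}
\item The noise contributes at most $C\|H_uE_v+H_uH_v\|_F^2$. This tends to zero by (a) and (b), on splitting time at $T/2$.
\item The remainder contributes at most $C\delta+o(1)$ for every $\delta>0$, by (b), on splitting time at $\delta T$.
\item The term $y_b\otimes\one$ lies in mode 1, where it equals $\sqrt{\tr D}\,y_b$ and has bounded length. Put $\tilde\mu=\sqrt{\tr D}\,\mu$. By (b), its components $\tilde\mu\bar x_v\in\cE$ and $y\in\cS$ are bounded. The same argument for $a$ bounds $\tilde\mu\bar x_u$. Now $H_u\tilde\mu\bar x_v\to0$ by (b), and $H_uy\to0$ by (c).
\end{itemize}

\emph{Proof of (R2).} Rank the modes by decreasing $q_k$, and pass to a subsequence on which the weight of each rank converges. Choose $j_0$ large and then $j_n\to\infty$ slowly. The ranks between $j_0$ and $j_n$ then carry at most half of $\sum_k\|G_u(\tau_k)\|_F^2$, for every $u$. Call mode 1 and the first $j_0$ ranks \emph{heavy}, and the other modes ranked after $j_n$ \emph{light}.

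For heavy $k$, let $P_k$ be the orthogonal projection on $\cE+\cS$. Let $B_u$ map $x\in\R^N$ to the list of $(I-P_k)E_ux^{(k)}$ for heavy $k$ and $G_u(\tau_k)x^{(k)}$ for light $k$. The corresponding components of $w_a$ form $B_u(\eps+\nu)$. Let $\|G_u\|_F=1$. Then $\|B_u\|\to0$, so $(B_u\nu)'B_u\eps=o_p(1)$. By (\ref{lln}) and $D\ge I$,
\[
|B_u(\eps+\nu)|^2\ge\sum_{\rm heavy}\|E_u\|_F^2+\sum_{\rm light}\|G_u(\tau_k)\|_F^2-o_p(1).
\]
For heavy $k$, the vector $P_kw_a^{(k)}$ is the sum of $H_u\xi+1_{\{k=1\}}\tilde\mu\bar x_u$, an element of $\cS$, and $P_kE_u\xi=o_p(1)$. By (b) and (d), its length is at least $\|H_u\|_F/O_p(1)-o_p(1)$.

Adding these bounds gives $\|G_u\|_F\le O_p(1)|w_a|$ for all $a$. It follows that $\sqrt n|y_a|\le O_p(1)|w_a|$. Finally, Lemma \ref{l:id} gives $|r_a|+\sqrt N|a_\alpha|\le O_p(1)|Za|$, and (R2) follows.
\end{proof}

The likelihood need not be concave, and the regressors may be exponentially large. We control distant parameter values through the Hellinger affinity $\int\sqrt{dP\,dP'}$.

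\begin{lem}\label{l:aff}
For $x,x'\in[-1,1]$ and $w\in\R^n$, the laws of $(I-xW)\eps_t$ and $(I-x'W)\eps_t+w$ have affinity at most
\[
\exp\Big\{-cn(x-x')^2-c\sum_s\ln(1+w_s^2)\Big\}.
\]
If $f$ is normal, $\ln(1+w_s^2)$ may be replaced by $w_s^2$.
\end{lem}

\begin{proof}
Consider the two coordinates belonging to an edge $\{s,s'\}$, and put $\bar w=(w_s,w_{s'})$. Let $\Sigma(x)$ and $\varphi_x$ be the covariance matrix and characteristic function of these coordinates of $(I-xW)\eps_t$. The identity
\[
\Sigma_{12}(x)-D_{ss}(WW')_{ss'}(\Sigma_{11}(x)-1)=-x(W_{ss'}+W_{s's})
\]
shows that $\|\Sigma(x)-\Sigma(x')\|\ge c|x-x'|$. The function $\varphi_x$ is a product of boundedly many $C^2$ factors. Differentiating in $x$ gives, uniformly as $\omega\to0$,
\[
\ln\varphi_x(\omega)-\ln\varphi_{x'}(\omega)=-\tfrac12\omega'\{\Sigma(x)-\Sigma(x')\}\omega+o(|\omega|^2)|x-x'| .
\]

Let $\mathrm{TV}$ be the total variation distance between the two bivariate laws. A shift does not change the modulus of a characteristic function, so $\mathrm{TV}\ge c|x-x'|$. Consequently $|e^{\mathrm i\omega'\bar w}-1|\le C\,\mathrm{TV}$ on a fixed neighborhood of $\omega=0$, and $\mathrm{TV}\ge c\min(1,|\bar w|)$. The bivariate affinity is at most $e^{-\mathrm{TV}^2/2}$. By Chebyshev's inequality it is also at most $C/|\bar w|$, and for normal errors it is at most $Ce^{-c|\bar w|^2}$. It is therefore at most $\exp\{-c(x-x')^2-c\ln(1+|\bar w|^2)\}$, with $|\bar w|^2$ in place of the logarithm for normal errors.

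Split the edges into boundedly many classes so that edges in one class involve disjoint sets of errors. For each class, the full affinity is at most the product of the bivariate ones. Take the geometric mean over the classes.
\end{proof}

Define the score and the main part of the observed information by
\[
S(a)=(Za)'\psi(\eps)-\tr G_u,\qquad J_0(a,b)=\tr(G_uG_v)+\sum_i\psi'(\eps_i)(Za)_i(Zb)_i .
\]
Obtain $J$ from $J_0$ by replacing each summand by its conditional mean given $\cX$ and the earlier periods. Choose a matrix $Q$ with $\|Q\vartheta\|_n=|\vartheta|$, and regard $S$, $J_0$ and $J$ as a vector and matrices in the coordinates $\vartheta$. Put $\Lambda(\vartheta)=\cL(\theta^\circ+Q\vartheta)-\cL(\theta^\circ)$.

\begin{lem}\label{l:exp}
For any regular norms, $S$, $J$ and $J^{-1}$ are $O_p(1)$, and
\begin{equation}\label{J0}
\E\frac{\|J_0-J\|}{1+\|J\|}\to0 .
\end{equation}
Moreover $-\nabla^2\Lambda=J+o_p(1)$ uniformly on bounded sets, and $Q^{-1}(\hat\theta-\theta^\circ)=J^{-1}S+o_p(1)$.
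\end{lem}

\begin{proof}
\emph{The information.} Let $\|a\|_n=1$. By (\ref{var}), $\E S(a)^2\le C$. Write $Za=\zeta_a+B\eps$, where
\[
B=B^u=u_0I_T\otimes W(I-\phi_0^\circ W)^{-1}
\]
and $\zeta=\zeta_a$ is predictable. Since $(I_T\otimes D)B$ is symmetric, $B_{ij}B_{ji}\ge0$, and the absolute row and column sums of $B$ are $O(N^{-1/2})$. Block triangularity gives $\tr G_u^2=\tr B^2$. By the integration by parts identities,
\begin{equation}\label{Jform}
J(a,a)=\sum_i(\zeta_i,B_{ii})\,\Sigma_f\,(\zeta_i,B_{ii})'+\sum_{i\ne j}(I_fB_{ij}^2+B_{ij}B_{ji}),
\end{equation}
where $\Sigma_f$ is the covariance matrix of $(\psi(\eps_i),\eps_i\psi(\eps_i)-1)$. It is nonsingular, because $(k_1+k_2y)\psi(y)\equiv k_2$ forces $k_1=k_2=0$. Thus $J(a,a)\asymp|\zeta|^2+\|B\|_F^2$. Properties (R1) and (R2) now show that $J$ and $J^{-1}$ are $O_p(1)$.

Writing $[X]=X-\E X$, we have
\[
(J_0-J)(a,a)=\sum_i\zeta_i^2[\psi'(\eps_i)]+2\sum_i\zeta_i[\psi'(\eps_i)(B\eps)_i]+\sum_i[\psi'(\eps_i)(B\eps)_i^2].
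\]
Truncate $\psi'$, and replace the errors in $B\eps$ by centered truncations. The $L^1$ error can be made small uniformly in $n$, because $\E(1+\eps_i^2)|\psi'(\eps_i)|<\infty$. After truncation each sum is bounded by $C(1+|\zeta|^2)$. The first vanishes for normal errors. Otherwise it is a martingale with predictable variation at most $C\sum\zeta_i^4=o_p(1)$, by (R3). The other two have variance $O(1/N)$, by the Efron--Stein inequality within each period. Bounded convergence proves (\ref{J0}).

\emph{The derivatives.} Put $w_i=|\text{row $i$ of }ZQ|+N^{-1/2}(1+|x_i|)$. On the convex hull of $\Theta$, with derivatives taken in $\vartheta$,
\[
|e_i|\le Cw_i|\vartheta|,\qquad|\nabla e_i|\le Cw_i,\qquad\|\nabla^2e_i\|\le C(1+|x_i|)^2/N .
\]
Since $(Za)_i-B_{ii}\eps_i$ is independent of $\eps_i$, every function $k_0\ge0$ satisfies
\begin{equation}\label{env}
\E\sum_iw_i^2k_0(\eps_i)\le C\,\E(1+\eps_1^2)k_0(\eps_1).
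\end{equation}
Now
\[
-\nabla^2\Lambda=-T\nabla^2\ln\det(I-\phi_0W)+\sum_i\psi'(\eps_i-e_i)\nabla e_i\nabla e_i'-\sum_i\psi(\eps_i-e_i)\nabla^2e_i .
\]
The first term is bounded and Lipschitz in $\phi_0$. By (\ref{env}), Assumption \ref{a:f} and $\nabla\Lambda(0)=S$, throughout the convex hull
\begin{equation}\label{grad}
|\nabla\Lambda(\vartheta)|\le O_p(1)(1+|\vartheta|)^{1+c_1}.
\end{equation}

On a bounded set we may replace $\eps_i-e_i$ by $\eps_i$ in the Hessian. For non-normal errors, $\max_i|e_i|=o_p(1)$, and we apply (\ref{env}) to the local moduli of continuity of $\psi$ and $\psi'$. For normal errors the change is at most $C|e|N^{-1}\{\sum_i(1+|x_i|)^4\}^{1/2}=o_p(1)$. Uniform integrability of $|x_i|^2$ then lets us evaluate $\nabla e_i$ and $\nabla^2e_i$ at zero. The last sum becomes $o_p(1)$ by the weak law given $\cX$. Hence $-\nabla^2\Lambda=J_0+o_p(1)=J+o_p(1)$.

\emph{The global maximum.} For $\theta=\theta^\circ+Q\vartheta\in\Theta$, put $u_0=\phi_0-\phi_0^\circ$ and
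\[
\tilde e_t=(I-\phi_0^\circ W)e_t(\theta)-u_0W\eps_t .
\]
This vector is predictable. Given the past, and up to a common shift, $(I-\phi_0^\circ W)(I-\phi_0W)Y_t$ has the law of $(I-\phi_0W)\eps_t$ under $\theta^\circ$. Under $\theta$ it has the law of $(I-\phi_0^\circ W)\eps_t+\tilde e_t$. Applying Lemma \ref{l:aff} period by period gives
\begin{equation}\label{super}
\E\exp\{\Lambda(\vartheta)/2+\mathcal D(\vartheta)\}\le1,\qquad \mathcal D(\vartheta)=cNu_0^2+c\sum_i\ln(1+\tilde e_i^2).
\end{equation}

Fix $\epsilon>0$. By Lemma \ref{l:id} and (R2), for large $n$ there is an event of probability at least $1-\epsilon$ on which $Nu_0^2+|\tilde e|^2\ge c|\vartheta|^2$ for all $\theta\in\Theta$, and on which (\ref{grad}) holds with a constant. For non-normal errors, (R3) lets us also require $\max_i|\tilde e_i|\le\delta|\vartheta|/2$, for any fixed $\delta>0$. On the shell $R\le|\vartheta|<2R$, concavity of the logarithm then gives
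\[
\mathcal D(\vartheta)\ge c'\delta^{-2}\ln(1+\delta^2R^2),
\]
with $c'$ independent of $\delta$. For normal errors, the quadratic version of (\ref{super}) gives the larger bound $c'R^2$.

Cover the admissible part of the shell by a nonrandom net of mesh $R^{-2-c_1}$ with at most $CR^{d(3+c_1)}$ points. If $R$ is large and the shell contains the maximizer, then $\Lambda\ge-1$ at a net point, by (\ref{grad}). By (\ref{super}), this happens on our event with probability at most
\[
CR^{d(3+c_1)}(1+\delta^2R^2)^{-c'/\delta^2}.
\]
For small $\delta$ this is summable over dyadic $R$. Thus $Q^{-1}(\hat\theta-\theta^\circ)=O_p(1)$. Since $Q\to0$, the maximizer is interior with probability tending to one, and Taylor's formula completes the proof.
\end{proof}

\begin{thm}\label{t:cons}
Under Assumptions \ref{a:par}--\ref{a:id}, in Case I or II, $\hat\theta-\theta^\circ\xrightarrow{p}0$ and
\[
\sqrt{nT}\,(|\hat\phi-\phi^\circ|+|\hat\alpha-\alpha^\circ|)+\|G_{\hat\phi-\phi^\circ}\|_F=O_p(1).
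\]
\end{thm}

\begin{proof}
Lemmas \ref{l:reg} and \ref{l:exp} give $\|\hat\theta-\theta^\circ\|_n=O_p(1)$. Apply (R1) and (\ref{basic}).
\end{proof}

\subsection{Asymptotic Distribution}

Let $\hI=-\nabla^2\cL(\hat\theta)$, and let $\hI^{1/2}$ be its symmetric square root.

\begin{thm}\label{t:clt}
Under Assumptions \ref{a:par}--\ref{a:id}, in Case I or II, $\hI$ is positive definite with probability tending to one. For any nonrandom vectors $w_n\ne0$,
\[
\hI^{1/2}(\hat\theta-\theta^\circ)\xrightarrow{d}N(0,I_d),\qquad
\frac{w_n'(\hat\theta-\theta^\circ)}{(w_n'\hI^{-1}w_n)^{1/2}}\xrightarrow{d}N(0,1),\qquad
2\{\cL(\hat\theta)-\cL(\theta^\circ)\}\xrightarrow{d}\chi^2_d .
\]
\end{thm}

\begin{proof}
Fix $\vartheta$, put $a=Q\vartheta$, and let $k_0$ be a smooth, compactly supported function of a matrix. For $0\le x\le1$ define
\[
\Phi_x=\exp\{\mathrm ixS(a)+x^2J(a,a)/2\}\,k_0(J).
\]
Let $\partial=\sum_i(Za)_i\,\partial/\partial\eps_i$, with $\cX$ held fixed. This vector field has divergence $\tr G_u$, so integration by parts gives
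\[
\E S(a)\Phi_x=\E\,\partial\Phi_x .
\]
All terms are integrable by Assumption \ref{a:f}. By (\ref{var}) and (\ref{nil}),
\[
\partial S(a)-J_0(a,a)=(G_uZa)'\psi(\eps)-\tr G_u^2\to0\quad\text{in }L^2 .
\]
For $\|b\|_n=1$ we also have $\partial\zeta_b=(G_v-B^v)Za\to0$ in $L^2$. Where $J$ lies in the support of $k_0$, the vector $\zeta_b$ is bounded, so (\ref{Jform}) shows that $\partial J\to0$ in $L^2$ there. Together with (\ref{J0}), this gives $\E S(a)\Phi_x=\mathrm ix\E J(a,a)\Phi_x+o(1)$, uniformly in $x$. Therefore
\[
\frac{d}{dx}\E\Phi_x=\E\{\mathrm iS(a)+xJ(a,a)\}\Phi_x\to0,\qquad\text{and so}\qquad \E\Phi_1-\E\Phi_0\to0 .
\]
In every subsequential limit of $(S,J)$, the conditional law of $S$ given $J$ is thus $N(0,J)$, and $J$ is positive definite. The second and third claims follow from Lemma \ref{l:exp}, after making $Q'w_n/|Q'w_n|$ converge.

The first claim needs one more step, because $Q$ may be very ill conditioned. For positive definite $U$ and $V$, the matrix $X=U^{1/2}-V^{1/2}$ solves $U^{1/2}X+XV^{1/2}=U-V$. Reading this entrywise in eigenbases of $U$ and $V$ (compare Li, 1997) gives
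\[
\|U^{1/2}V^{-1/2}-I\|_F^2\le\tr\{U^{-1}(U-V)V^{-1}(U-V)\}.
\]
The right side is invariant under congruence. So the maps $R_n(J)=(Q'^{-1}JQ^{-1})^{1/2}Q$ are bounded and equicontinuous on compact sets of positive definite matrices. Along a subsequence they converge to a map $R$ with $R(J)'R(J)=J$. Then $\hI^{1/2}(\hat\theta-\theta^\circ)$ converges in law to $R(J)J^{-1}S$, which is $N(0,I_d)$ given $J$.
\end{proof}

The setting of Wang and Andrews, with causality understood uniformly in $n$, falls under Case I. When $\hI/(nT)\xrightarrow{p}\Omega_0^{-1}$, Theorem \ref{t:clt} reduces to their statement. In general the information grows at several rates and can remain random after normalization, which is why the theorem is studentized.

\section{Sample Size Results}

\subsection{Sufficient Conditions}

By the \emph{queen lattice} we mean an $n_1\times n_2$ rectangle with $n_1\asymp n_2$ and queen contiguity, with no edge correction. Its eigenvalues satisfy
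\begin{equation}\label{lattice}
1-\tau_k\asymp(k-1)/n,\qquad \tau_n\ge-1+c .
\end{equation}
For the first relation, compare Dirichlet forms with the nearest-neighbor grid and use the minimax principle. The Laplacian eigenvalues of that grid are $4\sin^2(\pi j_1/2n_1)+4\sin^2(\pi j_2/2n_2)$. The second relation holds because every site lies in a triangle, so that $\sum_{s\sim s'}(y_s+y_{s'})^2\ge c|y|^2$.

\begin{thm}\label{t:suff}
Under Assumptions \ref{a:par}--\ref{a:weak}, the conclusions of Theorems \ref{t:cons} and \ref{t:clt} hold in each of the following situations.
\begin{enumerate}
\item[(a)] $T^{2p-1}=o(n)$, and one of these holds: $f$ is normal, the graph is vertex-transitive, or $\limsup\bar\rho\le1$.
\item[(b)] $T$ is arbitrary, and $f$ is normal or the graph is vertex-transitive. The vector $\phi^\circ$ converges, and $p+1$ eigenvalues converge to distinct limits, each of which has a limiting root of modulus greater than $1$.
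\item[(c)] The graph is the queen lattice, and $\phi^\circ(z)$ or $\phi^\circ(-z)$ has nonnegative coefficients. Either $T=o(n\ln n)$, or $\sum_j|\phi_j^\circ|$ stays away from $1$.
\end{enumerate}
\end{thm}

For $p=1$, the sign condition in (c) is just $\phi_0^\circ\ge0$.

\begin{proof}
We may suppose that $T\to\infty$. Let $\|G_u\|_F=1$, so that $|u|\le CN^{-1/2}$. We use two bounds. First, let $\rho\ne0$ be a root for $\tau$. Multiplying $\pi$ by the factors $1-\rho_jz$ of the other roots leaves $\tau u(z)/\{(1-\tau\phi_0^\circ)(1-\rho z)\}$. Hence
\begin{equation}\label{lower}
\|G_u(\tau)\|_F^2\ge c\tau^2|u(1/\rho)|^2\sum_{j=p}^{T-1}(T-j)|\rho|^{2j}.
\end{equation}
Second, the spectral decomposition gives
\begin{equation}\label{row}
|\text{row $(s,t)$ of }G_u|^2\le C\sum_k\chi_k(s)^2\sum_{j<T}\pi_j(\tau_k)^2 .
\end{equation}

(a) We have $\kappa_n\le CT^p/\sqrt N\to0$. On a vertex-transitive graph, all rows from one period have equal length, so $\ell_n^2\le1/n$. Suppose instead that $\limsup\bar\rho\le1$, and fix $l$. For $j>pl$, the $\pi_j$ solve the recurrence with step $l$ and roots $\rho_1^l,\dots,\rho_p^l$, whose moduli are eventually at most $2$. Thus, with $C$ independent of $l$,
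\[
\sum_{j<T}\pi_j^2\le C\sum_{j<T-l}\pi_j^2\le C\|G_u(\tau)\|_F^2/l .
\]
By (\ref{row}), $\ell_n\to0$.

(b) The $p+1$ limiting roots are distinct, since $\tau=1/\phi^\circ(1/\rho)$. So $|u(1/\rho)|\ge c|u|$ for at least one of the corresponding roots. By (\ref{lower}), $|u|\le Ce^{-cT}$, and $\kappa_n\le CT^pe^{-cT}\to0$.

(c) Replacing $z$ by $-z$ changes neither index, so let the coefficients be nonnegative. Pass to a subsequence with $\phi^\circ\to\phi^\infty$ and $\bar\rho\to\rho_\infty$. If $\rho_\infty<1$, Case I applies. Otherwise, note that every nonzero root satisfies $1\le|\tau|\phi^\circ(1/|\rho|)$. It follows that $\phi^\circ(1/\bar\rho)=1$ and
\begin{equation}\label{gap}
|\rho_j(\tau)|\le\bar\rho-c(1-|\tau|).
\end{equation}

Suppose that $\rho_\infty>1$. By (\ref{lattice}), the eigenvalues have distinct limit points arbitrarily close to $1$. The proof of (b) gives $\kappa_n\to0$, and $|u|\le C_\epsilon(\rho_\infty-\epsilon)^{-T}$ for each small $\epsilon>0$. By (\ref{gap}), modes with $\tau_k<1-\delta$ then contribute $o(1)$ to (\ref{row}). The other modes contribute at most $C\sup y_s^2$, the supremum being over unit vectors $y$ in the span of their eigenvectors. For such $y$, the squared differences of $D^{-1/2}y$ across edges sum to at most $\delta$. Comparing $s$ with a connected set of $l$ sites gives $y_s^2\le C(1/l+l\delta)$. Letting $\delta\to0$ and then $l\to\infty$ proves $\ell_n\to0$.

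Suppose finally that $\rho_\infty=1$. Then $\phi^\infty(1)=1$, so $T=o(n\ln n)$, and $\ell_n\to0$ by the proof of (a). A zero of $1-\tau\phi^\infty(z)$ with $|z|\le1$ and $-1<\tau\le1$ must have $\tau=1$, and $z^j=1$ whenever $\phi_j^\infty>0$. It is simple, since $z(\phi^\infty)'(z)=(\phi^\infty)'(1)>0$. By compactness, at most one factor in the denominator of $\kappa_n$ is below a fixed constant. Also, roots near the unit circle are Lipschitz functions of $\tau$. For such a root $\rho=\rho_j(\tau_k)$ we have $|u(z)|\le|u(1/\rho)|+C|u||1-\rho z|$. It remains to prove that
\[
\frac{|u(1/\rho)|}{(1-|\rho|)_++1/T}\to0 .
\]
This is clear if $T=o(n)$, so let $T\ge cn$. It is then clear if $|\rho|\le1-n^{-3/4}$. Two possibilities remain.

If $\bar\rho\ge1+n^{-3/4}$, use (\ref{lattice}) to choose $p+1$ eigenvalues within $C/n$ of $1$ and at least $c/n$ apart. Their positive roots exceed $1+n^{-3/4}/2$ and are at least $c/n$ apart. Lagrange interpolation and (\ref{lower}) give $|u|\le Cn^p\exp(-cn^{1/4})$, which suffices.

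Otherwise (\ref{gap}) gives $1-\tau_k\le Cn^{-3/4}$. For $n^{1/4}\le l\le n^{1/2}$, the eigenvalue $\tau_l$ therefore has a root $\rho'$ with $|\rho'-\rho|\le Cl/n$ and $|\rho'|\ge1-Cl/n$. For this root, the sum in (\ref{lower}) is at least $cTn/l$. Summing over $l$ gives
\[
1\ge cnT\ln n\,\big(|u(1/\rho)|-C|u|n^{-1/2}\big)_+^2 .
\]
Hence $T|u(1/\rho)|\le C\sqrt{T/(n\ln n)}+C\sqrt T/n\to0$.
\end{proof}

For non-normal errors and $\limsup\bar\rho>1$, we have not verified $\ell_n\to0$ beyond the graphs and sign patterns in Theorem \ref{t:suff}. Elsewhere it remains a hypothesis on $W$, $\phi^\circ$ and $T$.

\subsection{Sharpness}

Let $t_n$ be the $t$-ratio of Theorem \ref{t:clt} for $\phi_0+\dots+\phi_p$.

\begin{thm}\label{t:sharp}
Suppose that the errors are normal, the initial values are zero and the model has an intercept. Let the $x_i$ be i.i.d.\ with a finite moment of order above $2$. Let $\eta^\circ$ be fixed with $\E g(x_i;\eta^\circ)=0$, and let Assumption \ref{a:par} and (\ref{varid}) hold. In each of the following cases, Assumptions \ref{a:par}--\ref{a:weak} hold but no subsequence of $t_n$ converges in law to $N(0,1)$.
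\begin{enumerate}
\item[(a)] The graph is the queen lattice, $\phi^\circ(z)=z$, and $T\ge cn\ln n$.
\item[(b)] The graph is regular of fixed degree with $\max_{k\ge2}|\tau_k|\le2^{-p-1}$, $\phi^\circ(z)=1-(1-z)^p$, and $T^{2p-1}/n\to c_0$, where $c_0>0$ is any sufficiently small number.
\end{enumerate}
\end{thm}

Graphs as in (b) exist for all large $n$. Indeed, for fixed even $k\ge4$, all nontrivial adjacency eigenvalues of a random $k$-regular graph have modulus at most $2\sqrt{k-1}+1$ with probability tending to one (Friedman, 2008).

\begin{proof}
The assumptions were checked in Sections 4 and 5. Put $j=1$ in (a) and $j=p$ in (b), and take $\|a\|_n^2=T^{2j}u(1)^2+N|a|^2$. Let $\|a\|_n\le1$, $\nu=(g(x_i;\eta^\circ))_i$ and $P=I_T\otimes\one\one'/n$. We have $(I-P)G_uP=0$, and we claim that
\begin{equation}\label{split}
\|G_u\|_F\le C,\qquad\|G_u(I-P)\|\to0,\qquad\|PG_u(I-P)\|_F\to0 .
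\end{equation}
In (b) this follows from symmetry of $W$, the bound $\|G_u(1)\|_F\le CT^p|u|$, and the bound $\|G_u(\tau_k)\|\le C|u|$ for $k\ge2$.

In (a), write $u=u(1)z+(1-z)\tilde u$. By (\ref{lattice}), the polynomial $z$ has $\|G_z\|_F^2\le C(T^2+nT\ln n)\le CT^2$, and $(1-z)/(1-\tau_kz)$ is uniformly bounded on the unit disc. This proves the first bound. For $k\ge2$, $\|G_u(\tau_k)\|\le Cn|u|\to0$. The spectral projection $\tilde P=I_T\otimes\one\one'D/\tr D$ commutes with $G_u$, and $\|\tilde P-P\|\to0$ because all but $o(n)$ degrees equal $8$. The other two bounds follow.

In particular (R1) holds, and (R3) holds because $f$ is normal. Use the coordinates $\vartheta_1=T^ju(1)$ and $\vartheta_2=\sqrt N\,\E\nabla_\eta g(x_i;\eta^\circ)'a_\eta$, where $a_\eta$ is the $\eta$-part of $a$. Complete them by $\sqrt N(u-u(1)z)$ and $\sqrt Na_\alpha$. These coordinates define an equivalent norm.

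Identify the range of $P$ with $\R^T$, and put $\xi_t=n^{-1/2}\sum_s(\eps+\nu)_{s,t}$. By (\ref{split}),
\[
PZa=\vartheta_1T^{-j}L(I-L)^{-j}\xi+\vartheta_2T^{-1/2}\one+o_{L^2}(1).
\]
Here we used $\|(u(L)-u(1)L)(I-L)^{-j}\|_F\le CT^{j-1/2}|u|\to0$. By (\ref{var}), the remainder is also negligible in the centered score.

The normalized partial sums of the two parts of $\xi$ converge to $B_1$ and $\omega B_2$, where $B_1,B_2$ are independent standard Brownian motions and $\omega^2=\operatorname{Var}g(x_i;\eta^\circ)$. For martingales with bounded second moments, such convergence extends jointly to stochastic integrals of adapted, jointly convergent integrands (Kurtz and Protter, 1991, Theorem 2.2). Put
\[
U(x)=\int_0^x\frac{(x-y)^{j-1}}{(j-1)!}\,d(B_1+\omega B_2)(y).
\]
The range of $P$ then contributes $\int_0^1(\vartheta_1U+\vartheta_2)dB_1$ to the limiting score and $\int_0^1(\vartheta_1U+\vartheta_2)^2$ to the limiting information. The latter form is positive definite. With Lemma \ref{l:id}, this proves (R2), so Lemma \ref{l:exp} applies.

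The rest of the score is $((I-P)Za)'\eps-\tr((I-P)G_u)$. Given $\cX$, it is a linear-quadratic form in the normal vector $(I-P)\eps$, which is independent of $P\eps$. Its matrix has spectral norm tending to zero. Diagonalizing shows that it is conditionally asymptotically normal, with its conditional variance $V(a,a)$. A variance calculation gives
\[
|(I-P)Za|^2+\tr G_u^2=V(a,a)+o_p(1),
\]
since $\tr(PG_uP)^2=Tu_0^2\to0$. The form $V$ is $\cX$-measurable and tight, and it does not involve $\vartheta_2$. Profiling out every coordinate except $\vartheta_1$, we find along subsequences that
\[
t_n\xrightarrow{d}t_\infty=\frac{X+\sigma\zeta}{\sqrt{H+\sigma^2}},\qquad X=\int U\,dB_1-B_1(1)\int U,\qquad H=\int\tilde U^2,
\]
where $\tilde U=U-\int U$. Here $\sigma^2$ is the minimum of the limit of $V$ subject to $\vartheta_1=1$, the variable $\zeta$ is standard normal, and $B_1$, $\zeta$ and $(B_2,\sigma)$ are independent.

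In (a), $X+1/2$ is the Skorokhod integral of $\tilde U$ with respect to $B_1$. The derivative of $H$ in the direction $\tilde U$ is
\[
2\int_0^1\tilde U(x)\int_0^x\tilde U(y)\,dy\,dx=\Big(\int\tilde U\Big)^2=0 .
\]
Gaussian integration by parts therefore gives $\E(X\mid H,B_2,\sigma)=-1/2$. If $t_\infty$ is integrable, its mean is $-\frac12\E(H+\sigma^2)^{-1/2}<0$. So it is not standard normal.

In (b), $V(a,a)\ge\|(I-P)G_u\|_F^2\ge cN|u|^2$, so $\sigma^2\ge c/c_0$. Testing $u=T^{-p}z$ gives $\E\sigma^2\le C/c_0$. These constants do not depend on $c_0$. Also $\E(X\mid B_2,\sigma)=-1/(p+1)!$ and $|(H+\sigma^2)^{-1/2}-\sigma^{-1}|\le H/(2\sigma^3)$. By Jensen's inequality,
\[
\E t_\infty\le-cc_0^{1/2}+Cc_0^{3/2},
\]
which is negative for small $c_0$.
\end{proof}

Thus neither $T=o(n\ln n)$ in Theorem \ref{t:suff}(c) nor $T^{2p-1}=o(n)$ in Theorem \ref{t:suff}(a) can be weakened, even to a bound with a small constant.

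\end{document}
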